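\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathop{\rm Var}}
\newcommand{\opt}{{\rm OPT}}
\newcommand{\lova}{Lov\'asz }
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Price of Shaping Level Sets without Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \lova extension of a symmetric submodular function is a convex relaxation of the \emph{width} of a vector, that is, the largest value of the function on the level sets of that vector. We study least-squares regression in $p$ variables under the width constraint itself, allowing an algorithm to exceed the width by a factor $a$ and the optimal loss by a factor $b$. For orthogonal designs, the boundary of tractability is the curve $(a-1)(b-1)=1$: polynomial time suffices above it, and exponentially many function evaluations are needed below it. The regularization path of the relaxation, by contrast, may lose a factor of order $p^{2/3}$. For designs with condition number $\kappa$, the best achievable factor is $a=\Theta(\kappa \log p\,/\,b)$ whenever $2\leqslant b\leqslant \kappa/3$. The logarithm has no counterpart in sparse regression. It appears for every $\kappa>1$, and avoiding it is NP-hard even for the chain graph behind the one-dimensional total variation.
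\end{abstract}

\section{Introduction}

Prior knowledge about a predictor is often combinatorial, and is usually replaced by a convex surrogate before any computation is done. Bach~\cite{bach} developed this approach for knowledge about level sets. Given a suitable submodular function $F$, for instance the cut in a graph, he considered
$$
g(w)=\max_{\alpha\in\rb}F(\{w\geqslant\alpha\}),
$$
which we call the \emph{width} of $w$. He showed that the convex envelope of $g$, over vectors whose range is at most one, is the \lova extension of $F$ (see also~\cite[Section 5.5]{mono}). His algorithms and guarantees all concern this envelope. In this paper, we ask how well one can do with $g$ itself.

The analogous question for supports has been studied at length. With condition number $\kappa$, the loss of the best $k$-sparse predictor can be matched, to any accuracy, with $O(\kappa^2k)$ variables~\cite{jain}, and even with $O(\kappa k)$~\cite{axiotis}. Structured supports have been treated without relaxation in~\cite{hegde,halabi}. For a single cut of bounded capacity, Hayrapetyan et al.~\cite{haya} obtained the trade-off $1/a+1/b=1$ between capacity and size. The width constrains a whole nested family of sets at once, and we know of no earlier approximation guarantee or matching lower bound for it.

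Our results are as follows.
\begin{itemize}
\item[$-$] Section~\ref{sec:properties} gives two ways of turning a random vector whose level sets are cheap on average into one vector whose level sets are all cheap. One of them shows that vectors of small width form an approximately convex set, up to a factor $\log p$.
\item[$-$] Section~\ref{sec:examples} shows that this factor is necessary. It also shows that the proximal problem of~\cite{bach} can be polynomially far from optimal for every value of its parameter.
\item[$-$] In Section~\ref{sec:algorithms}, we derive polynomial-time algorithms. They lose constant factors for orthogonal designs. For general designs, they come within any fixed factor $b>1$ of the optimal loss while multiplying the width by $O(\kappa\log p)$.
\item[$-$] In Section~\ref{sec:lower}, we prove lower bounds. They match the algorithms exactly for orthogonal designs, and up to a universal constant when $2\leqslant b\leqslant\kappa/3$.
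\end{itemize}

\paragraph{Notation.} We write $V=\{1,\dots,p\}$, $1_A$ for the indicator vector of $A\subset V$, and $\|\cdot\|$ for the Euclidean norm. The level sets of $w\in\rb^p$ are the sets $\{w\geqslant\alpha\}=\{v\in V,\ w_v\geqslant \alpha\}$. Inequalities between vectors and the positive part $(\cdot)_+$ are taken componentwise, and $[l,u]=\{w,\ l\leqslant w\leqslant u\}$ is called a box. Random vectors take finitely many values, and $\var W=\E\|W-\E W\|^2$.

\section{Review of Submodular Functions and Width}
\label{sec:review}

The facts on submodular functions recalled here can be found in~\cite{lovasz,gls,mono}.

\textbf{Submodular functions.} As in~\cite{bach}, $F:2^V\to\rb_+$ satisfies $F(\varnothing)=F(V)=0$ and $F(A\cup B)+F(A\cap B)\leqslant F(A)+F(B)$. By non-negativity, each of $F(A\cup B)$ and $F(A\cap B)$ is at most $F(A)+F(B)$. Our algorithms apply to all such functions. Our lower bounds use only \emph{symmetric} ones, for which $F(A)=F(V\backslash A)$. The smallest minimizer of $F$ over the sets between two given sets can be found in polynomial time. If $F_1$ and $F_2$ are any submodular functions and $F_1-F_2$ is non-decreasing, then $\min\{F_1,F_2\}$ is submodular.

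\textbf{\lova extension.} The function $f(w)=\int_\rb F(\{w\geqslant\alpha\})\,d\alpha$ is convex, and the greedy algorithm computes its value and a subgradient. Every subgradient $s$ satisfies $s^\top 1_V=0$ and $s^\top 1_A\leqslant F(A)$ for all $A$.

\textbf{Width.} Applying a non-decreasing map to all components creates no new level set, and so cannot increase $g$. Moreover,
\begin{equation}
\label{eq:order}
\mbox{if } z_i>z_j\Rightarrow w_i>w_j \mbox{ for all } i,j, \mbox{ then } g(w)\geqslant g(z),
\end{equation}
because every level set of $z$ is then a level set of $w$. In particular, $\{g\leqslant k\}$ is closed. The \emph{mean width} of a random vector $W$ is
$$
\bar g(W)=\max_{\alpha\in\rb}\E F(\{W\geqslant\alpha\}).
$$

\textbf{The constrained problem.} Given $z\in\rb^p$, a matrix $Q$ with $I\preccurlyeq Q\preccurlyeq\kappa I$, and $k>0$, let
$$
L(w)=(w-z)^\top Q(w-z),\qquad \opt=\min\{L(w),\ g(w)\leqslant k\}.
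$$
Up to scaling and a non-negative additive constant, $L$ is the square loss for a design $X$ such that $X^\top X$ has condition number at most $\kappa$. Orthogonal designs correspond to $\kappa=1$. For $a,b\geqslant1$, an \emph{$(a,b)$-approximation} is a vector $w$ with
$$
g(w)\leqslant ak\qquad\mbox{and}\qquad L(w)\leqslant b\,\opt .
$$
All data, including $\kappa$, are rational, and $F$ is accessed through queries of its values. The input size counts $p$ and the bit lengths of the data and of these values.

\section{Properties of the Width}
\label{sec:properties}

Our starting point is that the convex relaxation loses nothing on a box. This follows from the monotonicity of minimizers of submodular functions~\cite{topkis}, which is also behind the level-by-level solution of total variation problems~\cite{chambolle}. For the chain graph it is a familiar feature of taut strings~\cite{davies}. All proofs are in the appendix.

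\begin{proposition}[Boxes]
\label{prop:box}
For $l\leqslant u$, let $c(\alpha)$ be the minimum of $F(A)$ over the sets $A$ with $\{l\geqslant\alpha\}\subset A\subset\{u\geqslant\alpha\}$. Every minimizer $w$ of $f$ on $[l,u]$ satisfies $F(\{w\geqslant\alpha\})=c(\alpha)$ for all $\alpha$, and hence minimizes $g$ on $[l,u]$. Such a vector can be found with at most $2p$ submodular function minimizations.
\end{proposition}

It therefore suffices to find a small box in which each level, considered alone, has a cheap set. We give two constructions.

\textbf{Boxes between quantiles.} Call $W$ \emph{monotone} if $W=w^\theta$, where $\theta$ is uniform on $(0,1]$ and $\theta\mapsto w^\theta$ is a non-increasing step function.

\begin{proposition}[Windows]
\label{prop:window}
Let $W$ be monotone with $\bar g(W)\leqslant k$, and let $a>1$ and $z\in\rb^p$. For every $\theta\in(0,1-1/a]$, the box $[w^{\theta+1/a},w^\theta]$ contains a vector of width at most $ak$. For some such $\theta$, every point $w$ of the box satisfies
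$$
\|w-z\|^2\leqslant\frac{a}{a-1}\,\E\|W-z\|^2 .
$$
\end{proposition}

\textbf{Boxes around the mean.} With correlated predictors, we need to get close to $\E W$. For supports, Maurey's argument~\cite{pisier} does this by averaging $1/\delta$ samples. It multiplies the sparsity by $1/\delta$ and leaves a squared error $\delta\var W$. Averaging is of no direct use here: on a chain, the sum of an increasing and a decreasing vector can have width $p-1$. We recover the same trade-off, up to a logarithm, by treating each scale of fluctuation separately.

\begin{proposition}[Approximate convexity]
\label{prop:convex}
Let $\bar g(W)\leqslant k$ and $\eta\in(0,1]$. Set $m=\E W$, $\sigma^2=\var W$ and $r_v=\eta\max\{\var W_v,\ \sigma^2/p\}^{1/2}$. The box $[m-r,m+r]$ contains a vector $w$ with
$$
g(w)\leqslant\frac{4k\log_2(4p)}{\eta^2},
$$
and all its points satisfy $\|w-m\|^2\leqslant2\eta^2\var W$.
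\end{proposition}

\section{Examples}
\label{sec:examples}

\textbf{Chain graph.} For $F(A)=\sum_{j<p}|(1_A)_j-(1_A)_{j+1}|$, the extension $f$ is the total variation, and $g(w)$ is the largest number of times that $w$ crosses a level. A single regularization parameter cannot serve all levels at once.

\begin{proposition}[Proximal path]
\label{prop:path}
Let $\ell\geqslant2$ be an integer and $p=4\ell^3$. Consider the chain graph, with $Q=I$ and $k=3$. There is a vector $z$ such that, for every $\lambda\geqslant0$, the minimizer $\hat w$ of $\frac12\|w-z\|^2+\lambda f(w)$ satisfies $g(\hat w)\geqslant2\ell^2-1$ or $L(\hat w)\geqslant\frac12\ell^2\,\opt$.
\end{proposition}

\textbf{Edges at many scales.} Fix integers $s,J\geqslant1$ and $\Lambda\geqslant2$. For $j\in\{1,\dots,J\}$ and $e\in\{1,\dots,s\}$, take two groups $U^+_{je}$ and $U^-_{je}$, each with $\Lambda^{2(J-j)}$ nodes. Connect each group internally by edges of weight $Js$, and join $U^+_{je}$ to $U^-_{je}$ by one edge of weight one. Let $F$ be the cut in this graph.

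To draw $W$, choose $e$ and a sign uniformly at random. For every $j$, give $(U^+_{je},U^-_{je})$ the values $(\Lambda^{j+1},\Lambda^j)$ if the sign is positive, and $(-\Lambda^j,-\Lambda^{j+1})$ otherwise. All other nodes get the value zero. On $U^\pm_{je}$, the components of $W$ have mean $\pm\mu\Lambda^j$ and variance $\nu\Lambda^{2j}$, where
\begin{equation}
\label{eq:munu}
\mu=\frac{\Lambda-1}{2s},\qquad \nu=\frac{\Lambda^2+1}{2s}-\mu^2 .
\end{equation}
Each value of $W$ has width one, because different scales occupy disjoint ranges of levels. In $\E W$, however, all $Js$ unit edges cross the level zero.

For $\zeta>0$, let $z^\zeta$ be equal to $\pm\zeta\Lambda^j$ on $U^\pm_{je}$. For $\varepsilon\in(0,1)$, we have
\begin{equation}
\label{eq:scales}
g(w)\leqslant\varepsilon Js\quad\Longrightarrow\quad\|w-z^\zeta\|^2\geqslant(1-\varepsilon)Js\,\zeta^2\Lambda^{2J}.
\end{equation}
Indeed, such a $w$ is constant on each group, and at least $(1-\varepsilon)Js$ unit edges are not cut by $\{w\geqslant0\}$. For each of these edges, one of the two groups has moved by at least $\zeta\Lambda^j$.

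Take $\Lambda=2$, $\zeta=\mu$ and $\varepsilon=1/2$. Then $\mu^2/\nu\geqslant1/(10s)$, so every vector of width at most $Js/2$ is at squared distance at least $\var W/(40s)$ from $\E W$. Since $\log p=O(J)$ for $s\leqslant2^J$, Prop.~\ref{prop:convex} is optimal up to a constant.

\section{Optimization Algorithms}
\label{sec:algorithms}

\textbf{Relaxation over random vectors.} We optimize over the distribution of each component, as in the lifted formulations of~\cite{ishikawa,continuous}, and impose one constraint per level. Only the separable part $\|w-z\|^2$ of the loss is lifted, an idea known from perspective relaxations~\cite{frangioni}.

\begin{proposition}[Relaxation]
\label{prop:relax}
For $\varepsilon\in(0,1]$, one can compute a monotone random vector $W$ with
$$
\bar g(W)\leqslant k\qquad\mbox{and}\qquad L(\E W)+\var W\leqslant(1+\varepsilon)\opt ,
$$
in time polynomial in the input size, $\kappa$ and $1/\varepsilon$.
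\end{proposition}

\textbf{Rounding.} We form one of the two boxes of Section~\ref{sec:properties} and minimize the \lova extension over it.

\begin{theorem}[Upper bounds]
\label{theo:upper}
An $(a,b)$-approximation can be computed deterministically in each of the following cases:
\begin{itemize}
\item[(i)] $1/a+\kappa/b<1$;
\item[(ii)] $1<b\leqslant\kappa+1$ and $a=10\,\kappa\log_2(4p)/(b-1)$.
\end{itemize}
The running time is polynomial in the input size, in $\kappa$, and in $(1-1/a-\kappa/b)^{-1}$ for (i) or $(b-1)^{-1}$ for (ii).
\end{theorem}

For orthogonal designs, case (i) reads $(a-1)(b-1)>1$. The single-cut trade-off of~\cite{haya} thus holds for all level sets simultaneously. Taking $a=2$ and running over a geometric grid of values of $k$ also minimizes $\frac12\|w-z\|^2+\lambda g(w)$ within any fixed factor larger than two.

\section{Lower Bounds}
\label{sec:lower}

We first give bounds that require no complexity assumption. They come from converting gaps of the relaxation into pairs of functions that queries cannot tell apart. This follows the symmetry-gap method~\cite{vondrak,ene}, with a hiding function in the style of~\cite{svitkina}.

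\begin{theorem}[Query lower bounds]
\label{theo:lower}
Fix $\kappa\geqslant1$ and $b\geqslant1$, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $a\geqslant1$ is fixed and $(a-1)(b-1)<\kappa$;
\item[(ii)] $b\leqslant\kappa/3$ and $a=c\,\kappa\log p\,/\,b$, where $c>0$ is a universal constant;
\item[(iii)] $b<(\kappa+1)/2$ and $a=c'\log p$, where $c'>0$ depends on $\kappa$ and $b$.
\end{itemize}
Then, for infinitely many $p$, no randomized algorithm making at most $\exp(p^{1/4})$ queries returns an $(a,b)$-approximation with probability at least $2/3$ on every instance with a symmetric function $F$.
\end{theorem}

Together, Theorems~\ref{theo:upper} and~\ref{theo:lower} give the following picture.
\begin{itemize}
\item[--] For $\kappa=1$, every pair $(a,b)$ off the curve $(a-1)(b-1)=1$ is classified.
\item[--] For $2\leqslant b\leqslant\kappa/3$, the optimal factor on the width is $\Theta(\kappa\log p\,/\,b)$. The dependence on each of the three parameters is tight.
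\item[--] For any fixed $\kappa>1$, the optimal factor is $\Theta(\log p)$ when $1<b<(\kappa+1)/2$, and it is bounded when $b>\kappa$.
\end{itemize}

\textbf{One-dimensional total variation.} The logarithm is not an artifact of the query model. It is already present for the simplest example of~\cite{bach}.

\begin{theorem}[Hardness on the chain]
\label{theo:chain}
For every $\kappa>1$, there are $c,\varepsilon>0$ such that computing a $(c\log p,1+\varepsilon)$-approximation is NP-hard, even when $F$ is the cut in the unweighted chain graph and $k=5$.
\end{theorem}

For the same $\varepsilon$, Theorem~\ref{theo:upper} reaches $a=O(\log p)$, and it reaches $a=O(1)$ if $\kappa=1$. An arbitrarily small fixed amount of correlation between predictors therefore changes the order of the answer.

\section{Conclusion}

The combinatorial prior behind the penalties of~\cite{bach} can be enforced far more faithfully than its convex envelope suggests. The price is a constant for orthogonal designs and a factor of order $\kappa\log p$ in general, and both prices are necessary. Two regimes are not settled here. We locate the transition from logarithmic to bounded factors only within $(\kappa+1)/2\leqslant b\leqslant\kappa$. For large $\kappa$ and $b$ close to one, our upper bound is of order $\kappa\log p/(b-1)$, while our lower bounds give $\kappa\log p+\kappa/(b-1)$. It would also be useful to replace the ellipsoid method in Prop.~\ref{prop:relax} by a practical algorithm.

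\appendix

\section{Proof of Proposition~\ref{prop:box}}

\begin{proof}
Let $A_\alpha$ be the smallest set attaining $c(\alpha)$. For $\alpha<\alpha'$, the set $A_\alpha\cup A_{\alpha'}$ is admissible at level $\alpha$, and $A_\alpha\cap A_{\alpha'}$ is admissible at level $\alpha'$. By submodularity,
$$
F(A_\alpha\cap A_{\alpha'})\leqslant F(A_{\alpha'})+F(A_\alpha)-F(A_\alpha\cup A_{\alpha'})\leqslant F(A_{\alpha'}).
$$
The minimality of $A_{\alpha'}$ gives $A_{\alpha'}\subset A_\alpha$.

The map $\alpha\mapsto A_\alpha$ is constant on each interval $(t,t']$ between consecutive values of the components of $l$ and $u$. It equals $V$ for small $\alpha$ and $\varnothing$ for large $\alpha$. Hence $w_v=\max\{\alpha,\ v\in A_\alpha\}$ defines a point of $[l,u]$ whose level sets are the $A_\alpha$, and at most $2p$ minimizations determine it.

Any $w'\in[l,u]$ satisfies $F(\{w'\geqslant\alpha\})\geqslant c(\alpha)$ for all $\alpha$. It minimizes $f$ if and only if equality holds almost everywhere. Both sides are left-continuous step functions, so equality then holds everywhere.
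\end{proof}

\section{Proof of Proposition~\ref{prop:window}}

\begin{proof}
The box contains $w^t$ for all $t\in[\theta,\theta+1/a]$. For every $\alpha$, therefore,
$$
c(\alpha)\leqslant a\int_\theta^{\theta+1/a}F(\{w^t\geqslant\alpha\})\,dt\leqslant ak ,
$$
and Prop.~\ref{prop:box} gives the first claim. Every point $w$ of the box satisfies
\begin{equation}
\label{eq:window}
\|w-z\|^2\leqslant\|(w^\theta-z)_+\|^2+\|(z-w^{\theta+1/a})_+\|^2 .
\end{equation}
The integral of the right-hand side over $\theta\in(0,1-1/a]$ is at most $\E\|(W-z)_+\|^2+\E\|(z-W)_+\|^2=\E\|W-z\|^2$. This gives the second claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:convex}}

\begin{proof}
The case $\sigma=0$ is immediate, so assume $\sigma>0$. Write $r_v=\eta\tau_v$, so that $\sigma/\sqrt p\leqslant\tau_v\leqslant\sigma$ and $\var W_v\leqslant\tau_v^2$. We have $\|r\|^2\leqslant2\eta^2\sigma^2$, which is the claim on distances.

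By Prop.~\ref{prop:box}, it remains to bound $c(\alpha)$ for each $\alpha$. After translating $W$, we may take $\alpha=0$. Call $v$ \emph{positive} if $m_v\geqslant\eta\tau_v$, and \emph{negative} if $m_v<-\eta\tau_v$. We need a cheap set that contains all positive indices and no negative one.

\emph{Truncated means.} For $R>0$, let $\chi_R$ be the componentwise projection onto $[-R,R]$, and let $y^R=\E\chi_R(W)$. By convexity of $f$,
\begin{equation}
\label{eq:clip}
f(y^R)\leqslant\E f(\chi_R(W))=\int_{-R}^R\E F(\{W\geqslant t\})\,dt\leqslant2Rk .
\end{equation}
Let $v$ be positive and $R\geqslant\tau_v/\eta$. The variable $Y=W_v-m_v+\eta\tau_v$ satisfies $Y\leqslant W_v$, $\E Y=\eta\tau_v$ and $\E Y^2\leqslant2\tau_v^2$. Since $\chi_R(t)\geqslant t-(t-R)_+\geqslant t-t^2/(4R)$, we get
$$
y^R_v\geqslant\eta\tau_v-\frac{\tau_v^2}{2R}\geqslant\frac{\eta\tau_v}2 .
$$
In the same way, $y^R_v\leqslant-\eta\tau_v/2$ if $v$ is negative and $R\geqslant\tau_v/\eta$.

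\emph{Two sets per scale.} Let $n=\lfloor\frac12\log_2p\rfloor$ and $R_i=2^{-i}\sigma/\eta$ for $i=0,\dots,n$. By Eq.~(\ref{eq:clip}) and averaging, there is $t_i\in(0,\eta^2R_i/4)$ such that $P_i=\{y^{R_i}\geqslant t_i\}$ and $N_i=\{y^{R_i}\geqslant-t_i\}$ satisfy
$$
F(P_i)+F(N_i)\leqslant\frac{2R_ik}{\eta^2R_i/4}=\frac{8k}{\eta^2}.
$$
Let $i(v)$ be the largest $i\leqslant n$ with $R_i\geqslant\tau_v/\eta$. Then $\tau_v>\eta R_{i(v)}/2$. This follows from maximality if $i(v)<n$, and from $\tau_v\geqslant\sigma/\sqrt p$ if $i(v)=n$. Hence $\eta\tau_v/2>t_{i(v)}$, and we obtain:
\begin{itemize}
\item[--] a positive $v$ belongs to $P_{i(v)}$, and to $N_i$ for all $i\leqslant i(v)$;
\item[--] a negative $v$ is outside $N_{i(v)}$, and outside $P_i$ for all $i\leqslant i(v)$.
\end{itemize}

\emph{Combining the scales.} Set $A_{n+1}=\varnothing$ and $A_i=P_i\cup(N_i\cap A_{i+1})$ for $i=n,\dots,0$. By downward induction from $i(v)$, the set $A_0$ contains every positive $v$ and no negative $v$. Finally, $F(A_i)\leqslant F(P_i)+F(N_i)+F(A_{i+1})$, so that
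$$
F(A_0)\leqslant 8(n+1)k/\eta^2\leqslant4k\log_2(4p)/\eta^2 .
$$
\end{proof}

\section{Proof of Proposition~\ref{prop:path}}

\begin{proof}
Let $P=2\ell^3$ and $H=2P\ell$. Divide the first $P$ nodes into $2\ell^2$ blocks of length $\ell$, on which $z$ is alternately $1$ and $-1$. On the remaining nodes, set $z_{P+i}=H(i+(-1)^i)$ for $i=1,\dots,P$. This second half starts at zero and has increments alternately $3H$ and $-H$, so it crosses each level at most three times. Replacing the first half by zero shows that $\opt\leqslant P$.

We have $z-\hat w=\lambda s$ for a subgradient $s$ of $f$ at $\hat w$, and $|s^\top1_A|\leqslant2$ for every interval $A$. If $\lambda<\ell/2$, the sum of $\hat w$ over each block has the same sign as $z$ on that block. Hence $F(\{\hat w\geqslant0\})\geqslant2\ell^2-1$.

Now let $\lambda\geqslant\ell/2$. If $\|\hat w-z\|_\infty\geqslant H/2$, then $L(\hat w)\geqslant P^2\ell^2$. Otherwise, the $P-2$ interior nodes of the second half are strict local extrema of $\hat w$. At these nodes $|s_v|=2$, so $L(\hat w)\geqslant(P-2)\ell^2\geqslant P\ell^2/2$.
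\end{proof}

\section{Proof of Proposition~\ref{prop:relax}}

\begin{proof}
If $g(z)\leqslant k$, take $W=z$. Otherwise, let $\Delta$ be the smallest positive difference between components of $z$. By Eq.~(\ref{eq:order}), $\Delta^2/2\leqslant\opt\leqslant L(0)$. Among polynomially many powers of two, some $D$ therefore satisfies $D/2\leqslant\sqrt{\opt}\leqslant D$. We run the construction below for each candidate and keep the result with the smallest objective. It suffices to analyze this particular $D$.

Let $h=\varepsilon D/(16\kappa p)$, and let $t_1<\dots<t_N$ be the multiples of $h$ within distance $D+h$ of a component of $z$. Then $N=O(\kappa p^2/\varepsilon)$. Rounding an optimal vector down to multiples of $h$ gives $w^h\in\{t_1,\dots,t_N\}^p$ with $g(w^h)\leqslant k$ and
$$
L(w^h)\leqslant(\sqrt{\opt}+h\sqrt{\kappa p})^2\leqslant(1+\varepsilon/2)\opt .
$$

Consider vectors $1_V=x^1\geqslant x^2\geqslant\dots\geqslant x^N\geqslant0$ such that $f(x^j)\leqslant k$ for all $j$. They define a monotone $W$ through $w_v^\theta=\max\{t_j,\ x^j_v\geqslant\theta\}$. Since $\{w^\theta\geqslant t_j\}=\{x^j\geqslant\theta\}$, we have $\E F(\{W\geqslant t_j\})=f(x^j)$, and so $\bar g(W)\leqslant k$. Both $m=\E W$ and $\E\|W-z\|^2$ are affine in $(x^j)$. Thus
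$$
L(m)+\var W=(m-z)^\top(Q-I)(m-z)+\E\|W-z\|^2
$$
is a convex quadratic function of $(x^j)$. The choice $x^j=1_{\{w^h\geqslant t_j\}}$ is feasible and has value $L(w^h)$.

The feasible set is a rational polytope, and the greedy algorithm provides a separation oracle for it. The ellipsoid method~\cite{gls} finds, in polynomial time, a feasible point whose value is within $\varepsilon D^2/8\leqslant\varepsilon\,\opt/2$ of the minimum.
\end{proof}

\section{Proof of Theorem~\ref{theo:upper}}

\begin{proof}
Let $W$ be given by Prop.~\ref{prop:relax}, and let $m=\E W$.

(i) The right-hand side of Eq.~(\ref{eq:window}) is a step function of $\theta$ with polynomially many steps, so we can minimize it. Props.~\ref{prop:box} and~\ref{prop:window} then give $w$ with $g(w)\leqslant ak$. Since $\E\|W-z\|^2\leqslant L(m)+\var W$, we have
$$
L(w)\leqslant\kappa\|w-z\|^2\leqslant\frac{\kappa a}{a-1}(1+\varepsilon)\opt .
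$$
This is at most $b\,\opt$ for $\varepsilon=1-1/a-\kappa/b$.

(ii) Apply Props.~\ref{prop:box} and~\ref{prop:convex} with $\eta^2=2(b-1)/(5\kappa)$. This gives $g(w)\leqslant ak$. By the triangle and Cauchy--Schwarz inequalities,
$$
L(w)\leqslant\Big(\sqrt{L(m)}+\sqrt{2\kappa\eta^2\var W}\Big)^2\leqslant(1+2\kappa\eta^2)\big(L(m)+\var W\big).
$$
Here $2\kappa\eta^2=\frac45(b-1)$. To work with rational numbers, round the radii $r_v$ upwards so that their squares grow by a factor at most $9/8$. This cannot increase the width, and it replaces $\frac45$ by $\frac9{10}$. Taking $\varepsilon=(b-1)/(10b)$ gives $L(w)\leqslant b\,\opt$.
\end{proof}

\section{Proof of Theorem~\ref{theo:lower}}

The following lemma turns a gap between random and deterministic vectors into a bound on queries.

\begin{lemma}[Hiding a random vector]
\label{lemma:hide}
Let $F_0$ be a symmetric submodular function on a set $U$ of size $n$, with $F_0(\varnothing)=0$ and width $g_0$. Let $W$ be uniform on a list $w^1,\dots,w^q\in\rb^U$, with mean width at most one. Let $z^0\in\rb^U$ and $E=\kappa\|\E W-z^0\|^2+\var W$. Assume that, for some $a\geqslant1$, some rational $\varepsilon\in(0,1]$ and all $y\in\rb^U$,
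\begin{equation}
\label{eq:gap}
g_0(y)\leqslant(1+\varepsilon)^2a\quad\Longrightarrow\quad\kappa\|y-z^0\|^2>(1+\varepsilon)\,bE .
\end{equation}
Let $K\geqslant\max\{4q,\,8a\kappa n^2/\varepsilon^2\}$ be a multiple of $q$, and let $p=nK^3$. For every algorithm making at most $T$ queries, there is a symmetric instance in dimension $p$ on which it finds an $(a,b)$-approximation with probability at most $n(T+p)e^{-K/4}$.
\end{lemma}

\begin{proof}
Let $N=K^3$, and let $\pi=(P_1,\dots,P_q)$ be a uniformly random partition of $\{1,\dots,N\}$ into parts of equal size. For $S\subset\{1,\dots,N\}$, define
\begin{align*}
D(S)&=\textstyle\sum_{j=1}^q\min\{|P_j\cap S|,|P_j\backslash S|\},\\
H_0(S)&=\min\{|S|,N-|S|\},\qquad H_\pi(S)=\min\{H_0(S),K^2+D(S)\}.
\end{align*}
The function $D$ is submodular and changes by at most one when an element is added. Applying the rule on minima from Section~\ref{sec:review} first with $|S|$ and then with $N-|S|$ shows that $H_\pi$ is submodular. It is symmetric, vanishes at $\varnothing$, and is at most $K^2$ on unions of parts.

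\emph{The two functions are hard to distinguish.} Fix $S$; by symmetry, assume $|S|\leqslant N/2$. If $H_\pi(S)\neq H_0(S)$, then some union $B$ of parts satisfies $|B\cap S|-|B\backslash S|>K^2$. For a fixed choice of indices of parts, this difference is a sum of at most $N$ signs sampled without replacement, with non-positive mean. Hoeffding's inequality~\cite{hoeffding} and a union bound give
\begin{equation}
\label{eq:hide}
\mathbb P\big(H_\pi(S)\neq H_0(S)\big)\leqslant2^qe^{-K^4/(2N)}\leqslant e^{-K/4}.
\end{equation}

\emph{The instances.} Let $V=U\times\{1,\dots,N\}$. For $A\subset V$, denote its columns by $A^i\subset U$ and its rows by $A_u\subset\{1,\dots,N\}$. For $H\in\{H_0,H_\pi\}$, set
$$
F_H(A)=\frac1N\sum_{i=1}^NF_0(A^i)+\frac{\varepsilon}{nK^2}\sum_{u\in U}H(A_u),\qquad k=1+\varepsilon .
$$
Let $z_{u,i}=z^0_u$. Let $Q$ have eigenvalue $\kappa$ on vectors with constant rows, and eigenvalue one on their orthogonal complement. If $\bar w_u$ and $\rho_u$ are the mean and the variance of row $u$ of $w$, then
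$$
L(w)=N\sum_{u\in U}\big[\kappa(\bar w_u-z^0_u)^2+\rho_u\big].
$$
For $H=H_\pi$, the vector whose columns in $P_j$ equal $w^j$ has width at most $k$ and loss $NE$. Hence $\opt\leqslant NE$.

\emph{No good vector exists for $H_0$.} Let $w$ have width at most $ak\leqslant2a$ for $F_{H_0}$. Every row $S$ of every level set satisfies $H_0(S)\leqslant2anK^2/\varepsilon\leqslant\gamma N/2$, where $\gamma=\varepsilon/(2\kappa n)$.

Let $y_u$ be the largest number such that at least half of the entries of row $u$ are at least $y_u$. Applying the previous bound to $\{w\geqslant y_u\}$ and $\{w>y_u\}$ shows that at most $\gamma N$ entries of the row differ from $y_u$. So a fraction at least $1-\varepsilon/2$ of the columns equal $y$, and
$$
g_0(y)\leqslant ak/(1-\varepsilon/2)\leqslant(1+\varepsilon)^2a .
$$
By the Cauchy--Schwarz inequality, $(\bar w_u-y_u)^2\leqslant\gamma[\rho_u+(\bar w_u-y_u)^2]$, and thus $(\bar w_u-y_u)^2\leqslant2\gamma\rho_u$. A second application gives
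$$
\kappa(y_u-z^0_u)^2\leqslant(1+2\kappa\gamma)\big[\kappa(\bar w_u-z^0_u)^2+\rho_u\big].
$$
Since $2\kappa\gamma\leqslant\varepsilon$, summing over $u$ and using Eq.~(\ref{eq:gap}) yields $L(w)>bNE$.

\emph{Conclusion.} Fix the random bits of the algorithm and run it on $F_{H_0}$, with output $w$. Consider its queries together with the at most $p$ non-empty level sets of $w$. By Eq.~(\ref{eq:hide}), $F_{H_\pi}$ agrees with $F_{H_0}$ on all these sets, except with probability at most $n(T+p)e^{-K/4}$. When they agree, the algorithm returns the same $w$ on $F_{H_\pi}$, and $w$ has the same width for both functions. It is then not an $(a,b)$-approximation. Averaging over the random bits and fixing $\pi$ proves the lemma.
\end{proof}

We can now prove the theorem.

\begin{proof}
In Lemma~\ref{lemma:hide}, $K\geqslant n^2$, so $p^{1/4}\leqslant K^{7/8}$. For $T\leqslant\exp(p^{1/4})$, the success probability therefore tends to zero as $K\to\infty$. It remains to verify Eq.~(\ref{eq:gap}). We use the identity, valid for $\mu,\nu>0$,
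\begin{equation}
\label{eq:zeta}
\frac{\kappa\zeta^2}{\kappa(\zeta-\mu)^2+\nu}=1+\frac{\kappa\mu^2}{\nu}\qquad\mbox{for }\ \zeta=\mu+\frac{\nu}{\kappa\mu}.
\end{equation}

(i) Choose a rational $a'>a$ with $1+\kappa/(a'-1)>b$. Let $F_0$ be the cut of a single edge of weight $a'$. Let $W=(1,-1)$ with probability $\mu=1/a'$, and $W=0$ otherwise. Its mean width is one and its components have variance $\nu=\mu(1-\mu)$. Take $z^0=(\zeta,-\zeta)$, with $\zeta$ as in Eq.~(\ref{eq:zeta}). If $(1+\varepsilon)^2a<a'$, any $y$ in Eq.~(\ref{eq:gap}) is constant, so that
$$
\kappa\|y-z^0\|^2\geqslant2\kappa\zeta^2=\Big(1+\frac{\kappa}{a'-1}\Big)E .
$$
Eq.~(\ref{eq:gap}) thus holds for small $\varepsilon$, and we let $K\to\infty$.

(ii) and (iii). Take for $F_0$ and $W$ the example with edges at many scales from Section~\ref{sec:examples}, so that $q=2s$. Let $z^0=z^\zeta$, with $\mu,\nu,\zeta$ given by Eqs.~(\ref{eq:munu}) and~(\ref{eq:zeta}). Then $E=2Js\Lambda^{2J}[\kappa(\zeta-\mu)^2+\nu]$. By Eqs.~(\ref{eq:scales}) and~(\ref{eq:zeta}), Eq.~(\ref{eq:gap}) holds with $a=\varepsilon Js/(1+\varepsilon)^2$ as soon as
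\begin{equation}
\label{eq:params}
\frac{1-\varepsilon}2\Big(1+\frac{\kappa\mu^2}\nu\Big)>(1+\varepsilon)b .
\end{equation}
Fix $s,\Lambda,\varepsilon$, let $J\to\infty$, and take the smallest admissible $K$. Then $n=O(\Lambda^{2J})$ and $p=O(J^3n^7)$, so $\log p\leqslant15J\log\Lambda$ for large $J$. Hence
$$
a\geqslant\frac{\varepsilon s\log p}{60\log\Lambda}.
$$
We choose the parameters as follows, using $\mu^2/\nu\geqslant1/(10s)$ when $\Lambda=2$, and $\mu^2/\nu=(\Lambda-1)^2/(\Lambda+1)^2$ when $s=1$.
\begin{itemize}
\item[--] If $b\leqslant\kappa/60$, take $\Lambda=2$, $\varepsilon=1/2$ and $s=\lfloor\kappa/(60b)\rfloor\geqslant\kappa/(120b)$.
\item[--] If $\kappa/60<b\leqslant\kappa/3$, take $\Lambda=100$, $\varepsilon=1/10$ and $s=1>\kappa/(60b)$.
\item[--] If $b<(\kappa+1)/2$, take $s=1$, with $\Lambda$ large and $\varepsilon$ small.
\end{itemize}
Eq.~(\ref{eq:params}) holds in each case. The first two cases prove (ii), and the third proves (iii).
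\end{proof}

\section{Proof of Theorem~\ref{theo:chain}}

We use the following form of the hardness of maximum cut~\cite{berman}. There is a constant $\gamma\in(0,1)$ such that, given a graph on $n$ vertices with maximum degree three and an integer $\mu\leqslant3n/2$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[--] (yes) some bipartition leaves at most $\mu$ edges uncut;
\item[--] (no) every bipartition leaves at least $\mu+\gamma n$ edges uncut.
\end{itemize}

\begin{proof}
Fix a positive rational $\lambda\leqslant\min\{\gamma/36,(\kappa-1)/12\}$. Choose an integer $\Lambda\geqslant2$ and $\varepsilon>0$ such that, with $\rho=1/\Lambda$,
\begin{equation}
\label{eq:choice}
\tfrac32\rho+2\big[(1+\varepsilon)(1+\rho)^2-1\big]<2\lambda\gamma .
\end{equation}
Let $\mathcal E$ be the edge set of the graph, $J=\lceil\log_2n\rceil$, and $c_i=3i\Lambda^J$ for each vertex $i\in\{1,\dots,n\}$.

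\emph{The instance.} The chain is made of segments $(i,j)$, for $i\leqslant n$ and $1\leqslant j\leqslant J$, in lexicographic order. Segment $(i,j)$ is a block $U_{ij}^+$ followed by a block $U_{ij}^-$, each of length $\Lambda^{2(J-j)}$. We set $z=c_i\pm\Lambda^j$ on $U_{ij}^\pm$. The dimension $p$ is polynomial in $n$, and $\log p=O(J)$.

For a vector $w$, let $x_{ij}^\pm$ be the mean of $\Lambda^{-j}(w-z)$ on $U^\pm_{ij}$, and let $s_{ij}=x^+_{ij}+x^-_{ij}$. Let $e_{ij}$ be $\Lambda^{-2J}$ times the squared norm of $w-z$ on the segment. Then
$$
e_{ij}\geqslant(x^+_{ij})^2+(x^-_{ij})^2\geqslant s_{ij}^2/2 .
$$
Define $Q$ by
$$
\Lambda^{-2J}L(w)=\sum_{j=1}^J\Big[\sum_{i=1}^ne_{ij}+\lambda\sum_{\{i,i'\}\in\mathcal E}(s_{ij}+s_{i'j})^2\Big].
$$
As degrees are at most three, $I\preccurlyeq Q\preccurlyeq(1+12\lambda)I\preccurlyeq\kappa I$. Put $B=n+4\lambda\mu\leqslant2n$.

\emph{Yes instances.} Let $\xi\in\{-1,1\}^n$ leave at most $\mu$ edges uncut. On $(U^+_{ij},U^-_{ij})$, give $w-c_i$ the values $(\Lambda^j,\Lambda^{j-1})$ if $\xi_i=1$, and $(-\Lambda^{j-1},-\Lambda^j)$ otherwise.

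The part of the chain belonging to vertex $i$ stays in $[c_i-\Lambda^J,c_i+\Lambda^J]$ and crosses each level at most three times. These ranges are disjoint. Each level is crossed by at most two of the edges joining consecutive parts. Hence $g(w)\leqslant5$. Moreover, $e_{ij}=(1+\rho)^2$ and $s_{ij}=(1+\rho)\xi_i$, so
$$
\opt\leqslant J\Lambda^{2J}(1+\rho)^2B .
$$

\emph{No instances.} Let $g(w)\leqslant\rho J$. Call segment $(i,j)$ \emph{bad} if $\{w\geqslant c_i\}$ cuts one of its internal edges. There are at most $\rho Jn$ bad segments.

If $w\geqslant c_i$ on the whole segment, set $\xi_{ij}=1$. Then $x^-_{ij}\geqslant1$, and
$$
e_{ij}\geqslant1+(x^+_{ij})^2+(x^-_{ij}-1)^2\geqslant1+\tfrac12(s_{ij}-\xi_{ij})^2 .
$$
If $w<c_i$ on the whole segment, the same final bound holds with $\xi_{ij}=-1$. On a bad segment, choose $\xi_{ij}\in\{-1,1\}$ with $\xi_{ij}s_{ij}\geqslant0$. Then $e_{ij}\geqslant\frac12(s_{ij}-\xi_{ij})^2-\frac12$, which falls short of that bound by at most $3/2$.

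Write $\delta_{ij}=s_{ij}-\xi_{ij}$. For each $j$, the signs $(\xi_{ij})_i$ form a bipartition, so
$$
\sum_{\{i,i'\}\in\mathcal E}(s_{ij}+s_{i'j})^2\geqslant4(\mu+\gamma n)-12\sum_{i=1}^n|\delta_{ij}| .
$$
Since $\frac12\delta^2-12\lambda|\delta|\geqslant-72\lambda^2\geqslant-2\lambda\gamma$ for every $\delta$, we obtain
$$
L(w)\geqslant J\Lambda^{2J}\Big[B+\big(2\lambda\gamma-\tfrac32\rho\big)n\Big]>(1+\varepsilon)J\Lambda^{2J}(1+\rho)^2B ,
$$
where the last step uses Eq.~(\ref{eq:choice}).

Choose $c>0$ such that $5c\log p\leqslant\rho J$ for all $n\geqslant2$. In a yes instance, a $(c\log p,1+\varepsilon)$-approximation has width at most $\rho J$ and loss at most $(1+\varepsilon)J\Lambda^{2J}(1+\rho)^2B$. In a no instance, no such vector exists. Computing the approximation therefore decides between the two cases.
\end{proof}

\end{document}
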